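\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Majorization and the Merging of Clusters\\ in Bounded Confidence Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the continuous-time Hegselmann-Krause model with scalar opinions and symmetric interactions, Krasovskii solutions can leave an equilibrium that has two clusters exactly at the confidence threshold. We ask where these solutions can end. Among the equilibria that split no initial cluster, the attainable ones are exactly those satisfying a majorization condition. This describes all possible limits from any equilibrium with distinct opinions. The condition does not depend on the influence function, assumed positive and Lipschitz within its range, and for continuous influence functions it describes heteroclinic orbits. As a consequence, we find the exact threshold for the robustness of an equilibrium to $q$ added agents, when all Krasovskii solutions are admitted. It is $q+1$ confidence radii, whatever the sizes of the clusters.
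\end{abstract}

\section{Introduction and Preliminaries}

Bounded confidence dynamics sort a population into clusters that no longer hear each other. Some clustered states are final, while others are not. Ceragioli and Frasca~\cite[Remark~2]{CF10} observed that two agents at the threshold distance form only a \emph{weak} equilibrium: one Krasovskii solution stays there, and another leaves and reaches consensus. With more agents, solutions may also slide along several discontinuity surfaces, and the possible limits form a continuum. This paper asks which equilibria can be reached from a given one.

\subsection*{Problem Statement and Contribution}

We consider $N$ real opinions governed by
\begin{equation}\label{eq:HK}
\dot x_i=f_i(x):=\sum_{j=1}^N s(x_j-x_i)\,(x_j-x_i),\qquad i=1,\dots,N.
\end{equation}
Throughout the paper, \emph{the influence function $s$ is even, is positive and Lipschitz on $(-1,1)$, and vanishes elsewhere.} We set $\sigma=\lim_{\tau\to1^-}s(\tau)$. If $\sigma>0$, the right-hand side is discontinuous. The model of~\cite{BHT,CF10}, in which $s$ is the indicator function of $(-1,1)$, is of this kind. If $\sigma=0$, the right-hand side is Lipschitz. Solutions are always meant in the sense of Krasovskii, which for $\sigma=0$ is the classical sense. The equilibria are the states in which any two opinions are equal or at least $1$ apart, and a \emph{cluster} is a maximal group of agents with equal opinions.

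\begin{definition}[Outcome]
Let $z,y$ be equilibria. We call $y$ an \emph{outcome} of $z$, and write $z\leadsto y$, if some solution defined on $\R$ tends to $z$ as $t\to-\infty$ and to $y$ as $t\to+\infty$.
\end{definition}

For $\sigma>0$, we shall see that this just means that a solution with $x(0)=z$ converges to $y$. For $\sigma=0$ and $y\neq z$, it means that there is a heteroclinic orbit, so that arbitrarily small perturbations of $z$ lead to $y$.

There is a simple necessary condition. The sum of the $k$ lowest opinions never decreases, and it is constant if these opinions are more than $1$ away from the rest. Our main result, Theorem~\ref{th:main}, is that this condition is also sufficient, provided that agents who agree in $z$ also agree in $y$. The proviso is void when the opinions in $z$ are distinct. For instance, the outcomes of $(1,2,\dots,N)$ are exactly the nondecreasing equilibria in the permutohedron, for every $N$ and every $s$. Consensus is one of them. We do not classify the outcomes that split a cluster of $z$, and we show that the condition is not sufficient for those.

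The difficulty is that a group which is merging tends to pull away from its neighbors, and a broken link is never restored. We do not construct the required solutions explicitly. We reverse time, which makes solutions unique, and use a Lyapunov function that takes integer values at equilibria. A covering argument then shows that some backward solution from $y$ reaches $z$.

Theorem~\ref{th:rob} applies this result to robustness. Adding $q$ agents can reduce the number of clusters if and only if two clusters are at distance at most $q+1$ (less than $q+1$ when $\sigma=0$). For $q=1$, this corrects the size-dependent threshold stated for Krasovskii solutions in~\cite[Theorem~3]{CF10}.

\subsection*{Related Works}

The discrete-time model is due to Hegselmann and Krause~\cite{HK}. Its continuous-time version was studied by Blondel, Hendrickx and Tsitsiklis~\cite{BHT}, using a class of Carath\'eodory solutions that they call proper. Krasovskii solutions were brought to the problem in~\cite{CF10}, and continuous influence functions are treated alongside them in~\cite{CF12}.

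The work closest to ours is that of Piccoli and Rossi~\cite{PR}. They describe the solutions for two and three agents at the threshold, including the sliding ones, and they show that the alternatives can grow combinatorially with $N$. Example~4 of~\cite{CFPR} obtains a continuum of limits for three agents by leaving a sliding mode at an arbitrary time. We know of no earlier proof that majorization suffices for general $N$, for either discontinuous or continuous $s$. Robustness has been studied for one added agent of vanishing weight in~\cite{BHT} and, in higher dimension, in~\cite{TR}, and for one ordinary agent in~\cite{CF10,CF12}. Section~\ref{sec:compare} compares our threshold with those of~\cite{BHT,CF10}.

Several of our tools are known. Forward convergence is proved in~\cite{CF10,HT,PR}. The necessity of majorization is a form of the standard monotonicity of symmetric averaging; compare the sorted partial sums in~\cite{HT} and the convex functionals in~\cite{HO}. Discrete-time analogues of the quantities $T_k$ below are called tensions in~\cite{Cubic}. Uniqueness under a one-sided Lipschitz condition is classical~\cite{Fil}. Finally, our covering argument follows the Lusternik-Schnirelmann idea that a gradient flow must have many critical levels.

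\subsection*{Notation and Preliminaries}

\subsubsection*{Sorted states}
A state $x$ is \emph{sorted} if $x_1\le\dots\le x_N$, and a solution is sorted if all its states are. For a sorted state we define the gaps, the partial sums and the \emph{truncated length} by
$$g_k(x)=x_{k+1}-x_k,\qquad S_k(x)=\sum_{i\le k}x_i,\qquad \ell(x)=\sum_{k=1}^{N-1}\min\{g_k(x),1\}.$$
We also let $Z(x)=\{k:g_k(x)=0\}$. For $J\subset\{1,\dots,N-1\}$, we put
$$X_J=\{x\text{ sorted}: g_k(x)=0\ \ \forall k\in J\},\qquad F_J=\{x\in X_J: g_k(x)\ge1\ \ \forall k\notin J\}.$$
The closed convex sets $F_J$ partition the sorted equilibria. At such an equilibrium, $\ell$ equals the number of clusters minus one.

The norm $\|\cdot\|$ is Euclidean, and $\tau^+=\max\{\tau,0\}$. A \emph{modulus} is a continuous nondecreasing function on $[0,\infty)$ that vanishes at $0$. We write $\varphi(\tau)=s(\tau)\tau$, and $L$ is a Lipschitz constant of $\varphi$ on $(-1,1)$.

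\subsubsection*{Solutions to ODEs}
A Krasovskii solution is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot x(t)\in\K f(x(t)),\qquad \K f(x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{f(x'):\|x'-x\|<\delta\}.$$
Since $f$ is bounded, every point lies on a solution defined on all of $\R$ (see~\cite{Fil}), and all solutions share a Lipschitz constant.

\subsubsection*{A covering lemma}
Let $I$ be a nonempty finite set and $\Delta_I=\{\lambda\in[0,1]^I:\sum_i\lambda_i=1\}$. The lemma of Knaster, Kuratowski and Mazurkiewicz~\cite{KKM} states that closed sets $C_i\subset\Delta_I$, $i\in I$, have a common point if, for every $I'\subset I$, the face spanned by $I'$ lies in $\bigcup_{i\in I'}C_i$. A finite open cover of $\Delta_I$ can be shrunk to a closed cover, which gives the form that we need.
\begin{quote}
(KKM) If relatively open sets $V_i\subset\{\lambda\in\Delta_I:\lambda_i>0\}$, $i\in I$, cover $\Delta_I$, then they have a common point.
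\end{quote}

\section{Analysis and Results}

We first study the backward dynamics and the truncated length. We then prove the characterization of outcomes and apply it to robustness.

\subsection{Backward Flow and Basic Properties}

We start from an explicit form of the Krasovskii inclusion; compare~\cite{CF10,PR}.

\begin{lemma}\label{lem:K}
A vector $v$ belongs to $\K f(x)$ if and only if $v_i=\sum_j w_{ij}$ for some numbers $w_{ij}=-w_{ji}$ such that
$$w_{ij}=\varphi(x_j-x_i)\ \text{ if }|x_j-x_i|\ne1,\qquad w_{ij}\in[0,\sigma]\ \text{ if }x_j-x_i=1.$$
\end{lemma}

\begin{proof}
These vectors form a compact convex set $W$. The distance from $f(x')$ to $W$ tends to zero as $x'\to x$, so $\K f(x)\subset W$. Conversely, let $p\in\R^N$ have distinct entries. A pair with $x_j-x_i=1$ contributes $w_{ij}(p_i-p_j)$ to $p\cdot v$. Hence $p\cdot v$ is maximized over $W$ by taking $w_{ij}=\sigma$ for those pairs with $p_i>p_j$, and $w_{ij}=0$ for those with $p_i<p_j$. This maximizer equals $\lim_{\eps\to0^+}f(x+\eps p)$, so it lies in $\K f(x)$. The support functions of the two sets therefore agree on a dense set, and the sets coincide.
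\end{proof}

\begin{proposition}[Basic properties]\label{prop:basic}
The following facts hold.
\begin{enumerate}[(i)]
\item {\rm(Backward uniqueness).} For every $p$ there is exactly one solution on $(-\infty,0]$ with $x(0)=p$. The maps $\Phi_t(p):=x(-t)$, $t\ge0$, form a jointly continuous semiflow, and
$$\|\Phi_t(p)-\Phi_t(p')\|\le e^{NLt}\|p-p'\|.$$
\item {\rm(Order).} If two opinions are equal at some time, they are equal at all earlier times. Hence each solution is sorted after a fixed relabeling of the agents, and $\Phi_t(X_J)\subset X_J$ for every $J$.
\item {\rm(Partial sums).} Along a sorted solution, let $T_k=\frac{d}{dt}S_k$. For almost every $t$ we have $T_0=T_N=0$ and, for $0<k<N$,
$$T_k\ge\varphi(g_k)\ge0,\qquad T_k=0\ \text{ if }g_k>1.$$
\item {\rm(Broken links).} If $g_k>1$ at some time along a sorted solution, then from that time on $g_k$ is nondecreasing and $S_k$ is constant. If $\sigma=0$, the inequality $g_k\ge1$ is also preserved forward in time.
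\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i)]
\item Take $v\in\K f(x)$ and $v'\in\K f(x')$, with coefficients $w_{ij},w'_{ij}$ as in Lemma~\ref{lem:K}. Let $\delta_{ij}=(x_j-x_i)-(x'_j-x'_i)$. The function $\varphi$ is $L$-Lipschitz on each component of $\R\setminus\{\pm1\}$, and its jumps at $\pm1$, if any, are downward. Thus $(w_{ij}-w'_{ij})\delta_{ij}\le L\delta_{ij}^2$, and
$$(v-v')\cdot(x-x')=-\sum_{i<j}(w_{ij}-w'_{ij})\delta_{ij}\ge-NL\|x-x'\|^2.$$
Gronwall's inequality, applied in reversed time, gives the estimate and uniqueness. Joint continuity follows because solutions are uniformly Lipschitz.

\item Suppose that $x_i(t_0)=x_j(t_0)$. Exchanging the labels $i$ and $j$ gives a solution with the same value at $t_0$. By (i), the two solutions agree before $t_0$. In particular $x_j-x_i$ cannot take both signs, and the remaining claims follow.

\item By antisymmetry, $T_k=\sum_{i\le k<j}w_{ij}$. Every term is nonnegative, and $w_{k,k+1}\ge\varphi(g_k)$. Every term is zero when $g_k>1$.

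\item We have $\dot g_k=T_{k+1}-2T_k+T_{k-1}$, which is nonnegative while $g_k>1$. This proves the first claim. If $\sigma=0$, then $\varphi(\tau)\le L(1-\tau)^+$ for $\tau\ge0$. Hence $\dot g_k\ge-2N^2L(1-g_k)^+$, and Gronwall's inequality shows that $(1-g_k)^+$ remains zero once it is zero.\qedhere
\end{enumerate}
\end{proof}

By (iii), a constant sorted solution has no gap in $(0,1)$. Conversely, $f$ vanishes at sorted states with no such gap. This confirms the description of the equilibria given above.

\subsection{Truncated Length and Convergence}

The truncated length is a Lyapunov function, and its decrease controls the displacement over time intervals of any duration.

\begin{lemma}[Displacement bound]\label{lem:length}
The function $\ell$ is nonincreasing along sorted solutions. Moreover, there is a modulus $\omega$, depending only on $N$ and $s$, such that every sorted solution satisfies
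$$\|x(t_2)-x(t_1)\|\le\omega\big(\ell(x(t_1))-\ell(x(t_2))\big)\qquad\text{for all }t_1\le t_2.$$
\end{lemma}

\begin{proof}
Write $g_k(t)=g_k(x(t))$, and set
$$\eta=\ell(x(t_1))-\ell(x(t_2)),\qquad D_k=\int_{t_1}^{t_2}T_k\,dt\ge0.$$
Then $x_i(t_2)-x_i(t_1)=D_i-D_{i-1}$ and
\begin{equation}\label{eq:second}
g_k(t_2)-g_k(t_1)=D_{k+1}-2D_k+D_{k-1}.
\end{equation}
Let $E=\{k\in\{1,\dots,N-1\}:g_k(t_1)\le1\}$. By Proposition~\ref{prop:basic}, $D_k=0$ for $k\notin E$, and the gaps outside $E$ do not contribute to $\eta$. Divide $E$ into maximal runs $\{a,\dots,b\}$ of consecutive integers. The sum of~\eqref{eq:second} over such a run is $-D_a-D_b$. Therefore
\begin{equation}\label{eq:eta}
\eta=\sum_{\text{runs }\{a,\dots,b\}}(D_a+D_b)+\sum_{k\in E}(g_k(t_2)-1)^+\ge0.
\end{equation}
This proves monotonicity, and shows that $D_a\le\eta$ at the start of each run.

To propagate this bound along a run, let $\Psi(\tau)=\int_0^\tau\varphi$ and $M=2N\sup|\varphi|$. Since $|\dot g_k|\le M$ and $\varphi(g_k)\le T_k$,
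$$|\Psi(g_k(t_2))-\Psi(g_k(t_1))|\le\int_{t_1}^{t_2}\varphi(g_k)\,|\dot g_k|\,dt\le MD_k.$$
The function $\Psi$ is continuous, strictly increasing on $[0,1]$, and constant on $[1,\infty)$. Hence there is a modulus $\theta$, depending only on $N$ and $s$, with
$$\big|\min\{g_k(t_2),1\}-\min\{g_k(t_1),1\}\big|\le\theta(D_k).$$
For $k\in E$, this and~\eqref{eq:eta} give $g_k(t_2)-g_k(t_1)\le\theta(D_k)+\eta$. By~\eqref{eq:second},
$$D_{k+1}\le2D_k+\theta(D_k)+\eta,\qquad k\in E.$$
Define moduli by $\omega_1(\eta)=\eta$ and $\omega_{j+1}(\eta)=2\omega_j(\eta)+\theta(\omega_j(\eta))+\eta$. Induction along each run gives $D_k\le\omega_N(\eta)$ for all $k$. We may take $\omega=\sqrt N\,\omega_N$.
\end{proof}

\begin{proposition}[Limits in both directions]\label{prop:limits}
The following facts hold.
\begin{enumerate}[(i)]
\item Every sorted solution on $\R$ converges to an equilibrium as $t\to+\infty$, and also as $t\to-\infty$. In particular, every sorted state $p$ has an \emph{origin} $\alpha(p)=\lim_{t\to\infty}\Phi_t(p)$, and $\nu(p):=\ell(\alpha(p))$ is an integer with $\nu(p)\ge\ell(p)$.
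\item Along a sorted solution, $\ell$ takes each non-integer value at most once.
\item For every integer $r$, the restriction of $\alpha$ to $\{p:\nu(p)=r\}$ is continuous.
\item If $\sigma>0$, then $\Phi_t(p)=\alpha(p)$ for all sufficiently large $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i)]
\item The function $\ell(x(t))$ is monotone and bounded, so Lemma~\ref{lem:length} gives the Cauchy criterion at both ends. The sums $S_k$ are then bounded, and $\int_\R\varphi(g_k)\,dt\le\int_\R T_k\,dt<\infty$. Hence no gap has a limit in $(0,1)$.

\item If $\ell$ takes the same value at two times, the solution is constant between them by Lemma~\ref{lem:length}. It is then at an equilibrium, and the value is an integer.

\item If $\nu(p)=\nu(p')=r$, Lemma~\ref{lem:length} gives, for every $t\ge0$,
$$\|\alpha(p)-\alpha(p')\|\le\|\Phi_t(p)-\Phi_t(p')\|+\omega\big(r-\ell(\Phi_t(p))\big)+\omega\big(r-\ell(\Phi_t(p'))\big).$$
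As $p'\to p$, the right-hand side tends to $2\omega(r-\ell(\Phi_t(p)))$. This is arbitrarily small for large $t$.

\item Let $c=\inf_{|\tau|<1}s(\tau)>0$ and $\rho=\sum_{k:\,g_k<1}g_k$. Then $\sum_kT_k\ge c\rho$. Since $\rho\ge0$ and $\ell-\rho$ is an integer, $\rho$ is at least the fractional part of $\ell$. If $\ell(\Phi_t(p))<\nu(p)$ for all $t$, this fractional part tends to $1$, contradicting the integrability of the $T_k$. So $\ell(\Phi_t(p))=\nu(p)$ for large $t$, and Lemma~\ref{lem:length} applies.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
By (iv), when $\sigma>0$ we have $z\leadsto y$ if and only if some solution with $x(0)=z$ converges to $y$.
\end{remark}

\subsection{Outcomes of an Equilibrium}

We can now state the main result.

\begin{theorem}[Characterization of outcomes]\label{th:main}
Let $z$ and $y$ be sorted equilibria, let $J=Z(z)$, and assume that $J\subset Z(y)$. The following are equivalent.
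\begin{enumerate}[(a)]
\item $z\leadsto y$.
\item $S_N(y)=S_N(z)$, and $S_k(y)\ge S_k(z)$ for $0<k<N$, with equality whenever $g_k(z)>1$.
\item $z$ is the point of $F_J$ nearest to $y$.
\end{enumerate}
When they hold, the connecting solution can be chosen in $X_J$, so that each cluster of $z$ stays together at all times.
\end{theorem}

Condition (b) says that $z$ majorizes $y$ within each group of agents delimited by the gaps of $z$ that exceed $1$. The substance of the theorem is the next statement: a solution converging to $y$ can be made to originate from any prescribed subdivision of the clusters of $y$.

\begin{proposition}[Origins with prescribed clusters]\label{prop:key}
Let $y$ be a sorted equilibrium and $J\subset Z(y)$. There is a solution $x:\R\to X_J$ that tends to $y$ as $t\to+\infty$ and to a point of $F_J$ as $t\to-\infty$.
\end{proposition}

\begin{proof}
Let $I=Z(y)\setminus J$, $m=|I|$ and $n=\ell(y)$. If $m=0$, the constant solution works, so assume $m\ge1$. On $X_J$ we have $\ell\le n+m$, with equality exactly on $F_J$. Define
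$$K=\Big\{p\in X_J:\ \ell(p)=n+\tfrac12,\ \text{and some solution in $X_J$ from $p$ converges to $y$}\Big\}.$$
It suffices to find $p\in K$ with $\nu(p)=n+m$, because we can then join its forward solution to its backward solution. We proceed in three steps.

\begin{enumerate}[i)]
\item \emph{A family of simplices.} For $0<\eps<\frac12$ and $\lambda\in\Delta_I$, let $\xi_\eps(\lambda)\in X_J$ be the state with first entry $y_1$ and gaps
$$g_k(\xi_\eps(\lambda))=\eps\lambda_k\quad(k\in I),\qquad g_k(\xi_\eps(\lambda))=g_k(y)\quad(k\notin I).$$
Its truncated length is $n+\eps$, so $\nu(\xi_\eps(\lambda))\ge n+1$. By Proposition~\ref{prop:limits}(ii), there is a unique time $t_\eps(\lambda)>0$ at which $\ell(\Phi_t(\xi_\eps(\lambda)))=n+\frac12$. The value is strictly smaller before that time and strictly larger after it. Since $\Phi$ is continuous, so is $t_\eps$. We obtain a continuous map
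$$h_\eps:\Delta_I\to X_J,\qquad h_\eps(\lambda)=\Phi_{t_\eps(\lambda)}(\xi_\eps(\lambda)).$$
By Proposition~\ref{prop:basic}(ii), for every $i\in I$,
\begin{equation}\label{eq:faces}
\lambda_i=0\quad\Longrightarrow\quad g_i(h_\eps(\lambda))=0.
\end{equation}

\item \emph{If $U\supset K$ is relatively open in $X_J$, then $h_\eps(\Delta_I)\subset U$ for small $\eps$.} Take any sequences $\eps_j\to0$ and $\lambda^j\in\Delta_I$. It is enough to show that $h_{\eps_j}(\lambda^j)$ has a subsequence converging to a point of $K$.

Write $\xi^j=\xi_{\eps_j}(\lambda^j)$ and $t_j=t_{\eps_j}(\lambda^j)$. We have $\xi^j\to y$ and $\Phi_t(y)=y$, so $\Phi_t(\xi^j)\to y$ uniformly for bounded $t$. Since $\ell(y)=n$, this forces $t_j\to\infty$. The curves $x^j(t)=\Phi_{t_j-t}(\xi^j)$, $0\le t\le t_j$, are solutions in $X_J$ from $h_{\eps_j}(\lambda^j)$ to $\xi^j$. By Lemma~\ref{lem:length},
$$n+\eps_j\le\ell(x^j(t))\le n+\tfrac12,\qquad \|x^j(t)-\xi^j\|\le\omega\big(\ell(x^j(t))-n-\eps_j\big).$$
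These curves are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a curve $x:[0,\infty)\to X_J$. The identity $\Phi_u(x^j(t))=x^j(t-u)$, $0\le u\le t$, passes to the limit, so $x$ is a solution. It satisfies $\ell(x(0))=n+\frac12$ and
$$n\le\ell(x(t))\le n+\tfrac12,\qquad\|x(t)-y\|\le\omega\big(\ell(x(t))-n\big).$$
The limit of $\ell(x(t))$ as $t\to\infty$ is an integer, hence it is $n$. Thus $x(t)\to y$ and $x(0)\in K$, as required.

\item \emph{Counting levels.} Suppose, for a contradiction, that $\nu\ne n+m$ everywhere on $K$. Then $K$ is the union of the $m-1$ sets
$$K_r=\{p\in K:\nu(p)=r\},\qquad n+1\le r\le n+m-1.$$
For $p\in K$, the equilibrium $\alpha(p)$ has at least $n+1$ nonzero gaps. None is indexed by $J$, and only $n$ indices lie outside $Z(y)$. So there is $i\in I$ with $g_i(\alpha(p))\ge1$. Let $i(p)$ be the least such index. Proposition~\ref{prop:basic}(ii) implies that $g_{i(p)}(p)>0$.

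The map $\alpha$ is continuous on $K_r$, and the gaps of equilibria avoid $(0,1)$. Hence the sets $K_{r,i}=\{p\in K_r:i(p)=i\}$, $i\in I$, are relatively open in $K_r$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, put
$$U_{r,i}=\big\{x\in X_J:\ g_i(x)>0,\ \ \operatorname{dist}(x,K_{r,i})<\operatorname{dist}(x,K_r\setminus K_{r,i})\big\}.$$
This set is relatively open in $X_J$ and contains $K_{r,i}$. For fixed $r$, the sets $U_{r,i}$ are pairwise disjoint. Let $U_i=\bigcup_rU_{r,i}$. There are $m$ indices $i$ but only $m-1$ levels $r$, so
\begin{equation}\label{eq:empty}
\bigcap_{i\in I}U_i=\emptyset.
\end{equation}

On the other hand, the sets $U_i$ cover $K$. By step ii), for small $\eps$ the relatively open sets $V_i=h_\eps^{-1}(U_i)$ cover $\Delta_I$. By~\eqref{eq:faces}, $V_i\subset\{\lambda_i>0\}$. Then (KKM) gives a point common to all $V_i$, which contradicts~\eqref{eq:empty}.\qedhere
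\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a)$\Rightarrow$(b). Relabel the connecting solution so that it is sorted. Its limits become the sorted rearrangements of $z$ and $y$, which are $z$ and $y$ themselves. Along this solution $S_N$ is constant and each $S_k$ is nondecreasing. If $g_k(z)>1$, then $g_k(x(t))>1$ for all sufficiently negative $t$, and $S_k$ is constant by Proposition~\ref{prop:basic}(iv).

(b)$\Rightarrow$(c). Let $u_k=S_k(y)-S_k(z)$ and $x\in F_J$. Since $u_0=u_N=0$, summation by parts gives
$$(y-z)\cdot(x-z)=-\sum_{k=1}^{N-1}u_k\big(g_k(x)-g_k(z)\big).$$
If $k\in J$, both gaps vanish. If $g_k(z)>1$, then $u_k=0$. If $g_k(z)=1$, both factors are nonnegative. Thus $(y-z)\cdot(x-z)\le0$ for all $x\in F_J$, so $z$ is the nearest point.

(c)$\Rightarrow$(a). Proposition~\ref{prop:key} provides $z'\in F_J$ with $z'\leadsto y$, through a solution in $X_J$. By the two implications already proved, $z'$ is the point of $F_J$ nearest to $y$. This point is unique because $F_J$ is closed and convex, so $z'=z$.
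\end{proof}

If $z$ is sorted and has distinct opinions, then $J=\emptyset$, and every outcome of $z$ is sorted by Proposition~\ref{prop:basic}(ii). The theorem then describes all outcomes. We spell out the case in which every gap is at the threshold.

\begin{corollary}[Evenly spaced opinions]\label{cor:lattice}
The outcomes of $z=(1,2,\dots,N)$ are the sorted equilibria in the convex hull of the permutations of $z$. They form $2^{N-1}$ disjoint convex polytopes, one for each division of the agents into groups of consecutive indices. The division into singletons gives $\{z\}$, and each division into $r<N$ groups gives a polytope of dimension $r-1$. In particular, consensus is an outcome. For any prescribed sizes $a$ and $N-a$, the possible distances between two final clusters fill the interval $[1,N/2]$.
\end{corollary}

\begin{proof}
Here (b) says that $y$ is majorized by $z$. By Rado's theorem~\cite{MOA}, this holds exactly when $y$ lies in the convex hull of the permutations of $z$. The intersection of this hull with each $F_{J'}$ is a convex polytope, and for $J'=\emptyset$ it is $\{z\}$ by (c).

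For $J'\neq\emptyset$, let $y\in F_{J'}$ have the same average as $z$ and all nonzero gaps equal to $1$. The sequence $u_k=S_k(y)-S_k(z)$ vanishes at $0$ and $N$. Its second differences $g_k(y)-1$ are nonpositive and not all zero, so $u_k>0$ for $0<k<N$. Hence the $r-1$ nonzero gaps can be increased slightly and independently, at fixed average, without violating (b). This gives the dimension.

Finally, for two clusters of sizes $a$ and $N-a$ at distance $d$, with the same average as $z$, we have $u_a=a(N-a)(\frac12-\frac dN)$. The sequence $u$ is concave on each side of $a$, so (b) reduces to $d\le N/2$.
\end{proof}

\subsection{Robustness}

The next definition extends~\cite[Definition~1]{CF10} from one added agent to several. The added agents obey the same dynamics as the others.

\begin{definition}[$q$-robust equilibrium]
Let $q\ge1$ be an integer. An equilibrium $x^*\in\R^N$ is \emph{$q$-robust} if, for every $p\in\R^q$, every solution of the $(N+q)$-agent system starting from $(x^*,p)$ has a limit with at least as many clusters as $x^*$.
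\end{definition}

\begin{theorem}[Exact robustness threshold]\label{th:rob}
Let $x^*$ be an equilibrium with at least two clusters, and let $d$ be the least distance between two of them.
\begin{enumerate}[(i)]
\item If $\sigma>0$, then $x^*$ is $q$-robust if and only if $d>q+1$.
\item If $\sigma=0$, then $x^*$ is $q$-robust if and only if $d\ge q+1$. When $d<q+1$, the positions $p\in\R^q$ that reduce the number of clusters include a nonempty open set.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The theorem says that as soon as there are enough added agents to form a chain between two clusters, they can be placed so that some solution merges the clusters, however unequal their sizes. In case (ii) this solution is classical and unique. We give no lower bound on the size of the open set.

\section{Sliding and Splitting Solutions}\label{sec:compare}

We close with two explicit examples. The first relates Theorem~\ref{th:rob} to earlier thresholds, and the second concerns the hypothesis of Theorem~\ref{th:main}.

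\subsection{Sliding Modes and Robustness}

Let $s$ be the indicator function of $(-1,1)$, and consider clusters of sizes $n_A\le n_B$. For one added agent, \cite[Theorem~3 and Corollary~4]{CF10} state a threshold that is asymptotic to $1+n_A/n_B$ for large clusters. Theorem~\ref{th:rob} gives the threshold $2$. The following weighted version of the sliding solutions in~\cite[Example~1]{CF10} and~\cite[Example~4]{CFPR} confirms the value $2$ directly.

\begin{example}[Towing a cluster]\label{ex:tow}
Let the cluster values satisfy $1<x_B-x_A\le2$, and add an agent at $x_0=x_B-1$. Put $a=x_0-x_A$ and $b=x_B-x_0$. In Lemma~\ref{lem:K}, assign to every link from the new agent to $B$ the value $w=n_Aa/(n_B+1)\in[0,1]$. Then
$$\dot x_A=a,\qquad\dot x_0=-n_Aa+n_Bw=-w,\qquad\dot x_B=-w.$$
Thus $b$ stays equal to $1$, while $a$ decreases exponentially to zero.

When $a$ has a value $a_0\le1/(2n_B+2)$, reset the time to zero and give these links their full strength:
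$$\dot a=-(n_A+1)a+n_Bb,\qquad\dot b=n_Aa-(n_B+1)b.$$
Both variables stay positive, and $a+b=(1+a_0)e^{-t}$ reaches $1$ by time $a_0$. Until then $b\le2$, so $a\le(2n_B+1)a_0<1$. Also $b<1$ for $t>0$, because $\dot b<0$ whenever $b=1$. These equations therefore describe a solution of~\eqref{eq:HK} until the diameter equals $1$. From then on we let all pairs interact, and the solution converges to consensus.\qed
\end{example}

The discrepancy comes from case ii) at the end of the Appendix of~\cite{CF10}. There the velocity of the added agent is computed with its links to $B$ at full strength, which excludes the sliding phase above. The threshold $1+n_A/n_B$ of~\cite{BHT} concerns proper solutions and an agent of vanishing weight, and it is not affected.

\subsection{Outcomes that Split a Cluster}

The implication (a)$\Rightarrow$(b) does not use the hypothesis $Z(z)\subset Z(y)$. Without that hypothesis the converse is false, although outcomes that split a cluster do exist.

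\begin{example}[Splitting]\label{ex:split}
Let $z$ have $m$ agents at $-1$, two at $0$, and $m$ at $1$. Let $y$ have two clusters of size $m+1$, at $\pm m/(m+1)$. Then (b) holds, with $S_{m+1}(y)=S_{m+1}(z)$. Along a sorted connecting solution we would have $T_{m+1}=0$, so $g_{m+1}$ could never lie in $(0,1)$. But this gap must pass from $0$ to at least $1$. Hence $y$ is not an outcome of $z$, for any $s$.

Now let $s$ be the indicator function of $(-1,1)$ and $m\ge7$. Place the middle agents at $\pm u$ and the outer clusters at $\pm v$, where
$$\dot u=m(v-u)-2u,\qquad\dot v=-(v-u),\qquad u(0)=0,\quad v(0)=1.$$
While $u\le\frac12$ and $v\ge\frac34$, we have $2u\le1\le4(v-u)$, so $\dot u\ge-3\dot v\ge\frac34$. Consequently $v\ge1-u/3\ge\frac56$, and $u$ reaches $\frac12$ in finite time. For $t>0$ up to that time, $v-u<1<v+u$, so we have a solution of~\eqref{eq:HK}. We continue it by dropping the term $-2u$. Then $u$ keeps increasing, and the two halves converge to different clusters. The two middle agents, who agreed in $z$, end in disagreement.\qed
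\end{example}

Describing all the outcomes that split a cluster remains an open problem.

\appendix

\section{Proof of Theorem~\ref{th:rob}}

Suppose first that $d>q+1$. After $q$ agents are added, each interval between consecutive cluster values of $x^*$ is cut into at most $q+1$ pieces. It therefore contains a gap larger than $1$. By Proposition~\ref{prop:basic}(ii) and (iv), all these gaps persist along every solution, so the number of clusters cannot drop. If $\sigma=0$ and $d\ge q+1$, the same argument applies to gaps of size at least $1$.

Now suppose that $d<q+1$, or that $d=q+1$ and $\sigma>0$. Choose two consecutive clusters with values $x_A$ and $x_B=x_A+d$, and sizes $n_A$ and $n_B$. In the system with $n_A+q+n_B$ agents, consider the equilibrium
$$z=(\underbrace{0,\dots,0}_{n_A},\,1,2,\dots,q,\,\underbrace{q+1,\dots,q+1}_{n_B}).$$
Let $y$ be the consensus with the same average. No gap of $z$ exceeds $1$, and the mean of the $k$ lowest entries of $z$ is at most its average. Thus condition (b) holds. Theorem~\ref{th:main} gives a sorted solution from $z$ to $y$ along which each of the two outer clusters stays together.

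The distance between these clusters tends to $q+1$ as $t\to-\infty$, and to $0$ as $t\to+\infty$. Hence it equals $d$ at some time; for $d=q+1$ this follows from Proposition~\ref{prop:limits}(iv). After translating time and opinions, we may assume that at time $0$ the outer clusters are at $x_A$ and $x_B$. Let $p$ be the vector of the other $q$ opinions at that time.

By Proposition~\ref{prop:basic}(iii), the lowest opinion is nondecreasing and the highest is nonincreasing. So all these agents remain in $[x_A,x_B]$ for $t\ge0$. Every other cluster of $x^*$ is at distance at least $1$ from this interval. By Lemma~\ref{lem:K}, keeping those clusters at rest gives a solution of the full system from $(x^*,p)$. Its limit has one cluster fewer than $x^*$, so $x^*$ is not $q$-robust.

It remains to prove the last claim of (ii). The entries of $p$ lie strictly between $x_A$ and $x_B$, by Proposition~\ref{prop:basic}(ii). At some later time, the $n_A+q+n_B$ agents have diameter less than $1$. When $\sigma=0$, solutions depend continuously on the initial state, so both facts persist under small changes of $p$. The diameter of this group is nonincreasing, and an equilibrium of diameter less than $1$ is a consensus. Hence the two clusters merge for every position in a neighborhood of $p$.\qed

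\end{document}
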